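\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\nw}[1]{\|#1\|_w}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clip}{clip}

\title{Decentralized Wasserstein Barycenters in Relative Scale\\ via Non-Euclidean Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

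\begin{abstract}
We study the fixed-support $p$-Wasserstein barycenter problem in which every node of a network holds one of the measures. The error bounds of known first-order methods are proportional to the largest transport cost, which can exceed the optimal value by a factor polynomial in the support size $n$. For every metric and every fixed $p\ge1$, we give a deterministic decentralized algorithm that finds a $(1+\eps)$-approximate barycenter in $\widetilde O(\sqrt\chi/\eps)$ communication rounds, where $\chi$ is the condition number of the network. Messages consist of $\widetilde O(n)$ numbers, and the local computations of a node take $\widetilde O(n^{2+o(1)}/\eps)$ operations. The largest cost enters only through logarithms. The method rests on a saddle point reformulation in which each unit of mass pays for violating consensus in proportion to its own transport cost. We also prove lower bounds for procedures that treat the support points symmetrically. Such procedures need $\Omega(3^p\sqrt\chi/\eps)$ rounds, and without the triangle inequality they cannot avoid a linear dependence on the largest cost.
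\end{abstract}

\section{Introduction}

Wasserstein barycenters (WB) \cite{agueh} average probability measures in a way that respects the geometry of the underlying space. They are used in shape interpolation \cite{solomon}, neuroimaging \cite{gramfort} and the aggregation of Bayesian posteriors \cite{srivastava}. The measures are often produced on different machines, which has led to a line of work on decentralized algorithms for WB \cite{uribe,dvurechenskii,kroshnin,rogozin}.

For measures on $n$ points and a cost matrix $C$, the known guarantees concern the additive error $\eps\max C$. Up to logarithms, iterative Bregman projections (IBP) reach it in $\eps^{-2}$ iterations \cite{benamou,kroshnin}, and their accelerated version in $\sqrt n/\eps$ iterations \cite{guminov}. Rogozin et al.\ \cite{rogozin} treat WB as a saddle point problem with local and global variables. Their decentralized Mirror-Prox method takes $\sqrt n/\eps$ iterations and needs no regularization. In the centralized setting, area convexity gives $1/\eps$ iterations \cite{dvinskikh}.

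The scale $\max C$ is set by the two farthest points of the space, however close the measures are to each other. Consider images with $n$ pixels that differ by displacements of a few pixels, with squared Euclidean cost. The optimal value $F^*$ is $O(1)$, while $\max C$ is of order $n$. The best of the bounds above then needs order $n$ iterations just to get within a constant factor of $F^*$. For smooth problems, it is known that similarity between the nodes can replace a worst-case constant in the communication complexity \cite{arjevani,beznosikov}, and such an extension is posed as a problem in \cite{rogozin}. For barycenters the question is whether $\max C$ can be replaced by $F^*$, that is, whether the problem can be solved in relative scale.

Multiplicative guarantees for WB have been studied for the choice of the support. Factor $2$ approximations are given in \cite{borgwardt,lindheim}, and Wang and Xie \cite{wang} give a centralized approximation scheme. Qiao et al.\ \cite{qiao} propose a decentralized free-support method with stationarity guarantees and, under an assumption on the initialization, an approximation factor close to $2$. We are not aware of a decentralized $(1+\eps)$-approximation whose number of rounds is polylogarithmic in both $n$ and $\max C/F^*$, even for constant $\eps$.

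In this paper, we give such an algorithm for every metric and every fixed $p$, with the rate $1/\eps$. The difficulty is that a small amount of mass may carry a large part of the cost, and it is not known in advance which mass this will be. So no single penalty for violating consensus suits all of the mass. We let each node label its mass by the order of magnitude of the cost it incurs, and we penalize a violation in proportion to the label. The penalty is exact, and the solution has norm $\widetilde O(F^*)$ in the corresponding weighted $\ell_1$-norm. We then apply a splitting method whose error depends on this norm of the solution, and only logarithmically on the size of the feasible set.

Several tools are borrowed. A crude metric approximation was turned into a $(1+\eps)$-approximation by Sherman \cite{sherman-pre} for undirected transshipment, which corresponds to $p=1$. Our hubs come from the sparse covers of Awerbuch and Peleg \cite{awerbuch}, and our rounding step follows the pattern of \cite{altschuler}. The potential in the splitting method is built from Sherman's area-convex regularizer \cite{sherman-area}, which was brought to optimal transport in \cite{jambulapati,dvinskikh}. We use it through the fact that it stays convex when a multiple of the duality pairing is added or subtracted, a property studied in \cite{kalton} and related to the Burkholder functions used in \cite{foster}. The subproblems are solved by scaling in the spirit of \cite{hochbaum}, together with almost-linear time minimum-cost flow \cite{chen,brand}.

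\medskip\noindent\textbf{Contribution.}
\begin{itemize}
\item We give a deterministic decentralized algorithm that computes a $(1+\eps)$-approximate fixed-support barycenter in $\widetilde O(\sqrt\chi/\eps)$ rounds with messages of $\widetilde O(n)$ numbers (Theorem~\ref{th:main}). The metric is arbitrary, and each measure may have its own private support.
\item For a class of procedures that includes IBP and decentralized Mirror-Prox, we prove that this number of rounds is optimal up to logarithms. In the same class, an exponential dependence on $p$ is unavoidable and the triangle inequality cannot be dropped (Theorem~\ref{th:lower}).
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:problem} states the problem and derives its saddle point form. Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:lower} the lower bounds. The technical proofs are in the appendices.

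\medskip\noindent\textbf{Notation.} We write $\Delta(S)$ for the set of probability vectors on $S$, $\one$ for the all-ones vector, $a_+=\max\{a,0\}$ (entrywise for vectors), and $\clip$ for the projection onto $[-1,1]$. To \emph{glue} two measures along a common marginal means to couple them conditionally independently given that coordinate. Constants in $O(\cdot)$ are absolute. In $\widetilde O(\cdot)$, the exponent $p$ is fixed and powers of the quantity $\Lambda$ from \eqref{eq:Lambda} are omitted.

\section{Problem statement}\label{sec:problem}

Let $p\ge1$ and let $S$ be a set of $n\ge2$ points. Node $i\in\{1,\dots,m\}$ holds a measure $y_i\in\Delta(T_i)$, where $|T_i|\le n$. The sets $T_i$ may coincide with $S$ or differ from it. The WB problem is
\begin{equation}\label{eq:wb}
F^*=\min_{x\in\Delta(S)}F(x),\qquad F(x)=\frac1m\sum_{i=1}^m\cW(x,y_i),\qquad
\cW(x,y_i)=\min_{\pi}\sum_{b\in S,\,t\in T_i}c(b,t)\pi(b,t),
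\end{equation}
where $\pi$ ranges over the couplings of $x$ and $y_i$.

\begin{assumption}\label{as:data}\leavevmode
\begin{enumerate}
\item The cost is $c=d^p$, where $d$ is a metric on $S\cup T_i$ for each $i$.
\item The costs $c(a,b)$ with $a\in S$ and $b\in S\cup T_i$ are integers in $[0,U]$, and the entries of $y_i$ are multiples of $1/U$, for some integer $U\ge2$.
\item Every node knows $m$, $p$, $U$ and the costs within $S$. Only node $i$ knows $y_i$ and the costs between $S$ and $T_i$.
\end{enumerate}
\end{assumption}

The second item fixes the encoding of the input. For a target relative accuracy $\eps\in(0,1]$ we put
\begin{equation}\label{eq:Lambda}
\Lambda=p+\log_2(mnU/\eps),\qquad \kappa=4\log_2n+2 .
\end{equation}

\subsection{Decentralized setup and communication matrix}

The nodes are the vertices of a connected undirected graph of diameter $D$. In one round, each node sends a message to its neighbors.

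\begin{assumption}\label{as:W}
The matrix $W\in\R^{m\times m}$ is symmetric and positive semi-definite, its kernel is spanned by $\one$, and $W_{ij}=0$ whenever $i\ne j$ are not neighbors. The nodes know $\lambda_{\max}(W)$ and the smallest positive eigenvalue $\lambda^+_{\min}(W)$.
\end{assumption}

The condition number of the network is $\chi=\lambda_{\max}(W)/\lambda^+_{\min}(W)$. Our algorithm communicates only through \emph{network sums}: each node supplies an integer vector with entries at most $2^{O(\Lambda)}$ in absolute value, and all nodes learn the exact sum. A network sum takes $O(\sqrt\chi\,\Lambda)$ multiplications by $W$ (Appendix~\ref{app:problem}). It can also be done in $O(D)$ rounds along a shortest-path tree.

\subsection{Distributed problem reformulation}

\textbf{Reference measure.} Node $i$ moves the mass of each $t\in T_i$ to a nearest point of $S$ and obtains $\hat y_i\in\Delta(S)$. Let
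\[
x^0=\frac1m\sum_{i=1}^m\hat y_i,\qquad B=F(x^0).
\]
The entries of $x^0$ are multiples of $1/(mU)$. By integrality of transport problems, so are the numbers $\cW(x^0,y_i)$. Hence two network sums give $x^0$ and $B$. If $B=0$, then $x^0$ is optimal. From now on we assume $B>0$, so that $1/(m^2U)\le B\le U$.

\medskip\noindent\textbf{Hubs.} We describe a candidate barycenter by the way it is obtained from $x^0$. The following form of the sparse cover theorem \cite{awerbuch} keeps this description short. A proof is included in Appendix~\ref{app:problem}.

\begin{lemma}\label{lem:hubs}
In $n^2\Lambda^{O(1)}$ operations one can deterministically construct a set $\cH\subseteq S\times S$ of size $O(n\Lambda^2)$ with the following property. For all $a,b\in S$ there is $h\in S$ such that $(a,h),(b,h)\in\cH$ and $\max\{d(a,h),d(b,h)\}\le\kappa\,d(a,b)$.
\end{lemma}

Take three copies of $S$, called origins, hubs and destinations. For each $(a,h)\in\cH$ draw an arc from origin $a$ to hub $h$, and an arc from hub $h$ to destination $a$. Let $\cA$ be the set of these arcs, and let $c_e$ be the cost between the endpoints of $e\in\cA$. A \emph{route} is a path $(a,h,b)$ from an origin to a destination. Let $\cP$ be the set of flows $\varphi\in\R_+^{\cA}$ that send $x^0(a)$ out of each origin $a$ and are conserved at the hubs. The inflow at the destinations is denoted by $x_\varphi\in\Delta(S)$.

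\medskip\noindent\textbf{Levels.} Let $L=\lceil\log_2(U/B)\rceil=O(\Lambda)$ and $w_\ell=2^\ell B$ for $\ell=0,\dots,L$. No cost exceeds $w_L$. Define
\[
J=\{(e,\ell):\ e\in\cA,\ c_e\le w_\ell\},\qquad
\nw{u}=\sum_{j\in J}w_j|u_j|,\quad\text{where }w_{(e,\ell)}=w_\ell .
\]
A \emph{plan} of node $i$ is a nonnegative measure $\pi$ on tuples $(a,h,b,t,\ell)$ such that
\begin{itemize}
\item $(a,h,b)$ is a route, $t\in T_i$, and $c(a,h),\,c(h,b),\,c(b,t)\le w_\ell$;
\item the $a$-marginal of $\pi$ is $x^0$ and the $t$-marginal is $y_i$.
\end{itemize}
The \emph{cost} of $\pi$ is the integral of $c(b,t)$. Its \emph{load} is the vector $u\in[0,1]^J$ in which $u_{(e,\ell)}$ is the mass of the tuples of level $\ell$ whose route contains $e$. Let $f_i(u)$ be the least cost of a plan of node $i$ with load $u$, or $+\infty$ if there is none. This is a polyhedral convex function known to node $i$.

The nodes must agree on the flow, but each may divide it among the levels in its own way. So the consensus set is
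\[
\cV=\Big\{(v_1,\dots,v_m)\in(\R_+^J)^m:\ \text{there is }\varphi\in\cP\text{ with }\sum_\ell v_{i,(e,\ell)}=\varphi_e\text{ for all }i,e\Big\}.
\]
We call $\varphi$ the flow of $v$. With $M=5^p$, we arrive at a saddle point problem with the global variable $\varphi$ and the local variables $u_i,v_i,z_i$:
\begin{equation}\label{eq:spp}
\min_{u,\ v\in\cV}\Psi(u,v),\qquad
\Psi(u,v)=\max_{z_i\in[-1,1]^J}\frac1m\sum_{i=1}^m\Big[f_i(u_i)+M\sum_{j\in J}w_jz_{ij}(u_{ij}-v_{ij})\Big].
\end{equation}

\begin{theorem}\label{th:reform}
Let Assumption~\ref{as:data} hold.
\begin{enumerate}
\item For every $u$ and every $v\in\cV$ with flow $\varphi$, we have $F(x_\varphi)\le\Psi(u,v)$.
\item We have $B\le3^pF^*$, and there is $u^*\in\cV$ with
\[
\frac1m\sum_{i=1}^mf_i(u_i^*)=F^*,\qquad\frac1m\sum_{i=1}^m\nw{u_i^*}\le6(2\kappa)^pF^*.
\]
\end{enumerate}
In particular, the value of \eqref{eq:spp} is $F^*$.
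\end{theorem}

The first part follows from a rounding lemma for a single node.

\begin{lemma}\label{lem:round}
Let $u\in\dom f_i$ and $\varphi\in\cP$, and let $v\in\R_+^J$ satisfy $\sum_\ell v_{(e,\ell)}=\varphi_e$ for all $e$. Then
\[
\cW(x_\varphi,y_i)\le f_i(u)+5^p\nw{u-v}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be a plan with load $u$ and cost $f_i(u)$. Put $\alpha_j=\min\{1,v_j/u_j\}$, with $\alpha_j=1$ if $u_j=0$. Multiply the mass of each tuple by the smaller of the two numbers $\alpha_{(e,\ell)}$, where $\ell$ is its level and $e$ runs over the arcs of its route. Call the result $\pi'$, and let $\pi''=\pi-\pi'$. The load $u'$ of $\pi'$ satisfies $u'\le u$ and $u'\le v$.

The mass of $\pi''$ at level $\ell$ is at most $\sum_e(1-\alpha_{(e,\ell)})u_{(e,\ell)}=\sum_e(u_{(e,\ell)}-v_{(e,\ell)})_+$. Since each route has two arcs,
\[
R:=\int w_\ell\,d\pi''\le\nw{(u-v)_+},\qquad\nw{u-u'}=2R .
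\]

Let $\varphi'_e=\sum_\ell u'_{(e,\ell)}$. The vector $\varphi-\varphi'$ is nonnegative and is conserved at the hubs. Its outflow from the origins is $x^0$ minus the $a$-marginal of $\pi'$, which is the $a$-marginal of $\pi''$. As $c_e\le w_\ell$ on $J$ and $v\ge u'$,
\begin{equation}\label{eq:resid}
\sum_ec_e(\varphi_e-\varphi'_e)\le\sum_jw_j(v_j-u_j)+\sum_jw_j(u_j-u'_j)\le\nw{(v-u)_+}+2R .
\end{equation}

Decompose $\varphi-\varphi'$ into routes $(a,h',b')$ and glue this measure with $\pi''$ along $a$. The $(b',t)$-marginal of the glued measure, added to the $(b,t)$-marginal of $\pi'$, is a coupling of $x_\varphi$ and $y_i$. The part coming from $\pi'$ costs at most $f_i(u)$. For the other part, the triangle inequality and convexity give
\[
c(b',t)\le5^{p-1}\big[c(b',h')+c(h',a)+c(a,h)+c(h,b)+c(b,t)\big].
\]
The first two terms in the bracket integrate to the left side of \eqref{eq:resid}. Each of the last three is at most $w_\ell$. So this part costs at most $5^{p-1}(\nw{(v-u)_+}+5R)\le5^p\nw{u-v}$.
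\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reform}]
The maximum in \eqref{eq:spp} equals $\frac1m\sum_i[f_i(u_i)+M\nw{u_i-v_i}]$, so part 1 is the average of Lemma~\ref{lem:round} over $i$.

For part 2, let $x^*$ solve \eqref{eq:wb} and let $\pi_i^*$ be an optimal coupling of $x^*$ and $y_i$. If $a\in S$ is nearest to $t$, then $d(a,b)\le d(a,t)+d(t,b)\le2d(b,t)$ for all $b\in S$. Hence $\pi_i^*$ induces a coupling of $\hat y_i$ and $x^*$ of cost at most $2^p\cW(x^*,y_i)$. The average of these couplings is a coupling $\pi^0$ of $x^0$ and $x^*$ of cost at most $2^pF^*$. Gluing $\pi^0$ with each $\pi_i^*$ and applying Minkowski's inequality, with $i$ uniformly distributed, gives $B^{1/p}\le3(F^*)^{1/p}$.

Send the mass $\pi^0(a,b)$ through a hub given by Lemma~\ref{lem:hubs}. This defines a measure on routes that does not depend on $i$. Glue it with $\pi_i^*$ along $b$, and give each tuple its lowest admissible level. We obtain a plan of node $i$ with cost $\cW(x^*,y_i)$. Let $u_i^*$ be its load. All these plans use the same measure on routes, so $u^*\in\cV$. Moreover, $\Psi(u^*,u^*)=\frac1m\sum_if_i(u_i^*)\le F^*$, and equality holds by part 1.

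The lowest admissible level satisfies $w_\ell\le B+2\kappa^pc(a,b)+2c(b,t)$, and $\nw{u_i^*}$ is twice the integral of $w_\ell$. Since $\kappa\ge6$,
\[
\frac1m\sum_i\nw{u_i^*}\le2\big(3^p+2(2\kappa)^p+2\big)F^*\le6(2\kappa)^pF^*.\qedhere
\]
\end{proof}

\section{Distributed algorithm for the barycenter problem}\label{sec:alg}

We solve \eqref{eq:spp} by alternating between its two blocks, as in Peaceman--Rachford splitting \cite{lions}. Two points need care. The largest weight $w_j$ is of order $U$, so the rate must depend on $\nw{u_i^*}$ rather than on the size of the feasible set. Also, the step on $\cV$ is nonlinear and involves all nodes, so it has to be reduced to a few network sums.

\subsection{Algorithm}

Let $\delta=B/\nw{\one}$, $\lambda=\ln(1+1/\delta)$ and $\sigma_k=(-1)^{k+1}$. We have $2\le|J|\le1/\delta\le2^L|J|$, and hence $1\le\lambda=O(\Lambda)$.

For each $j\in J$, node $i$ keeps two numbers $\theta_{ij}$ and $s_{ij}$, both initially zero. We omit the indices $i,j$ when a single coordinate is meant. At step $k$, these numbers define a multiplier and a price as functions of $\xi\in[0,1]$:
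\begin{equation}\label{eq:price}
z^k(\xi)=\clip\Big(-\frac{s^{k-1}}{2(\xi+\delta)}-\frac{\sigma_k}4\Big),\qquad
g^k(\xi)=\theta^{k-1}+4\ln\Big(1+\frac\xi\delta\Big)+z^k(\xi)^2-\frac{\sigma_k}2z^k(\xi).
\end{equation}
Once a value $\xi^k\in[0,1]$ has been chosen, they are updated by
\begin{equation}\label{eq:update}
\theta^k=\theta^{k-1}-g^k(\xi^k),\qquad s^k=s^{k-1}+\sigma_k(\xi^k+\delta).
\end{equation}

Let $h^k$ be an antiderivative of $g^k$; it is convex by Lemma~\ref{lem:scalar} below. In an odd, or \emph{local}, step, node $i$ minimizes $f_i(u)+M\sum_jw_jh_{ij}^k(u_j)$. In an even, or \emph{global}, step, the nodes minimize $\sum_{i,j}w_jh^k_{ij}(v_{ij})$ over $\cV$. We call a step \emph{$\eta$-accurate} if its feasible result $\xi^k$ satisfies the respective optimality condition up to $\eta$:
\begin{align}
f_i(\xi_i^k)-f_i(u)&\le M\sum_jw_j\,g_{ij}^k(\xi_{ij}^k)(u_j-\xi_{ij}^k)+\eta&&\text{for all $i$ and }u\in\dom f_i,\label{eq:local}\\
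0&\le\frac Mm\sum_{i,j}w_j\,g_{ij}^k(\xi_{ij}^k)(v_{ij}-\xi_{ij}^k)+\eta&&\text{for all }v\in\cV.\label{eq:global}
\end{align}

\begin{algorithm}[ht]
\caption{Decentralized splitting for Wasserstein barycenters}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Relative accuracy $\eps\in(0,1]$.
\STATE Compute $x^0$ and $B$. If $B=0$, return $x^0$.
\STATE Each node builds $\cH$ and $J$ and sets $N=\lceil66\lambda(10\kappa)^p/\eps\rceil$, $\eta=\eps B/(4\cdot3^p)$.
\FOR{$k=1,\dots,2N$}
\STATE If $k$ is odd, each node $i$ makes an $\eta$-accurate local step and obtains $\xi_i^k\in\dom f_i$.
\STATE If $k$ is even, the nodes make an $\eta$-accurate global step and obtain $\xi^k\in\cV$. Node $i$ learns $\xi_i^k$ and the flow $\varphi^k$ of $\xi^k$.
\STATE Each node $i$ applies \eqref{eq:update} for all $j\in J$.
\ENDFOR
\ENSURE $\hat x=x_{\bar\varphi}$, where $\bar\varphi=\frac1N\sum_{k\text{ even}}\varphi^k$.
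\end{algorithmic}
\end{algorithm}

\subsection{Bounding the prices and solving the steps}

The convergence analysis reduces to a statement about one coordinate.

\begin{lemma}\label{lem:scalar}
Let $\xi^1,\dots,\xi^{2N}\in[0,1]$ be arbitrary, and let $g^k$ be defined by \eqref{eq:price} and \eqref{eq:update}.
\begin{enumerate}
\item Each $g^k$ is continuous, $|g^k|\le8\lambda+3$, and $1\le(g^k)'\le5/\delta$ outside a finite set.
\item For every $\xi^*\in[0,1]$,
\[
\sum_{k=1}^{2N}g^k(\xi^k)(\xi^*-\xi^k)+\Big|\sum_{k=1}^{2N}\sigma_k\xi^k\Big|\le\lambda(4\xi^*+9\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=\xi+\delta$ and $z=z^k(\xi)$. Where the clipping is active, $(g^k)'=4/X$. Elsewhere $z'=-(z+\sigma_k/4)/X$, and therefore
\[
(g^k)'=\frac4X+2\Big(z-\frac{\sigma_k}4\Big)z'=\frac{4-2z^2+1/8}X .
\]
In both cases $2/X\le(g^k)'\le5/X$, and $\delta\le X\le2$. By \eqref{eq:price} and \eqref{eq:update},
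\begin{equation}\label{eq:theta}
\theta^k=-4\ln(1+\xi^k/\delta)-z^k(\xi^k)^2+\sigma_kz^k(\xi^k)/2 .
\end{equation}
So $|\theta^k|\le4\lambda+3/2$, and part 1 follows.

For part 2, put $X_k=\xi^k+\delta$, $g_k=g^k(\xi^k)$ and $z_k=z^k(\xi^k)$. On $(0,\infty)\times[-1,1]$ consider the potentials
\[
V_k(X,z)=\sum_{r=1}^k\big[g_r(X_r-X)+\sigma_rX_rz\big]+Xz^2+4X\ln\frac X\delta-4X-\frac{\sigma_k}2Xz,\qquad k\ge0 .
\]
The Hessian of $V_k$ has diagonal entries $4/X$ and $2X$ and off-diagonal entry $2z-\sigma_k/2$. Its determinant is at least $8-25/4>0$, so $V_k$ is convex.

The sum in $V_{k-1}$ equals $\theta^{k-1}X+s^{k-1}z$ plus a constant, and $\sigma_{k-1}=-\sigma_k$. Thus \eqref{eq:price} says that $z_k$ minimizes $V_{k-1}(X_k,\cdot)$ on $[-1,1]$ and that
\[
g_k+\sigma_kz_k=\partial_XV_{k-1}(X_k,z_k).
\]
Moreover,
\[
V_k(X,z)-V_{k-1}(X,z)=-(g_k+\sigma_kz)(X-X_k).
\]
Hence $V_k$ and $V_{k-1}$ coincide on the line $X=X_k$, and $\partial_XV_k(X_k,z_k)=0$. By convexity, $(X_k,z_k)$ is a minimizer of $V_k$, and so
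\[
\min V_k=V_{k-1}(X_k,z_k)\ge\min V_{k-1}.
\]

Since $z^2+z/2\ge-1/16$, we have $\min V_0\ge-4e^{1/64}\delta\ge-5\delta$. Therefore $V_{2N}(\xi^*+\delta,z)\ge-5\delta$ for all $|z|\le1$. As $\sum_k\sigma_k\delta=0$ and $z^2+z/2-4<0$, this gives
\[
\sum_kg_k(\xi^*-\xi^k)-z\sum_k\sigma_k\xi^k\le4\lambda(\xi^*+\delta)+5\delta .
\]
It remains to maximize over $z$ and use $\lambda\ge1$.
\end{proof}

Both steps are flow problems with separable convex costs. In the global step, the cost of an arc is a sum of $m$ univariate functions held by different nodes. It is enough to know the slopes of this sum at a logarithmic number of points at a time, which leads to the next lemma. Its proof is in Appendix~\ref{app:steps}.

\begin{lemma}\label{lem:steps}
The steps of Algorithm~\ref{alg} can be carried out deterministically as follows.
\begin{enumerate}
\item A local step takes no communication and $n^{2+o(1)}\Lambda^{O(1)}$ operations per node.
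\item A global step takes $O(\Lambda)$ network sums of vectors with $O(n\Lambda^3)$ entries, and $n^{1+o(1)}\Lambda^{O(1)}$ further operations per node.
\end{enumerate}
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:data} and~\ref{as:W} hold, and let $\eps\in(0,1]$. In Algorithm~\ref{alg}, all nodes output the same $\hat x\in\Delta(S)$, and
\[
F(\hat x)\le(1+\eps)F^*.
\]
Each message contains $O(n\Lambda^3)$ numbers, and the number of communication rounds is
\[
O\Big(\frac{(10\kappa)^p\Lambda^3\sqrt\chi}{\eps}\Big)\ \text{ using the matrix $W$},\qquad
O\Big(\frac{(10\kappa)^p\Lambda^2D}{\eps}\Big)\ \text{ using a shortest-path tree}.
\]
Apart from the network sums, each node performs $(10\kappa)^pn^{2+o(1)}\Lambda^{O(1)}/\eps$ operations.
\end{theorem}

\begin{proof}
Let $\bar u$ be the average of $\xi^k$ over odd $k$ and $\bar v$ the average over even $k$. Then $\bar v\in\cV$, its flow is $\bar\varphi$, and $\sum_k\sigma_k\xi^k=N(\bar u-\bar v)$.

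Take $u^*$ from Theorem~\ref{th:reform}. It is feasible in both kinds of steps. Apply \eqref{eq:local} with $u=u_i^*$ and average over $i$, apply \eqref{eq:global} with $v=u^*$, and add up all $2N$ inequalities. By convexity of $f_i$ and Lemma~\ref{lem:scalar},
\begin{align*}
N\Big(\frac1m\sum_if_i(\bar u_i)-F^*\Big)
&\le\frac Mm\sum_{i,j}w_j\sum_{k=1}^{2N}g_{ij}^k(\xi_{ij}^k)(u_{ij}^*-\xi_{ij}^k)+2N\eta\\
&\le\frac Mm\sum_i\Big[4\lambda\nw{u_i^*}+9\lambda\delta\nw{\one}-N\nw{\bar u_i-\bar v_i}\Big]+2N\eta .
\end{align*}
Here $\delta\nw{\one}=B\le3^pF^*\le(2\kappa)^pF^*$. Using both parts of Theorem~\ref{th:reform}, we obtain
\[
F(\hat x)\le\Psi(\bar u,\bar v)\le F^*+\frac{33\lambda(10\kappa)^p}NF^*+2\eta\le(1+\eps)F^*.
\]

There are $N=O((10\kappa)^p\Lambda/\eps)$ steps of each kind. The initialization takes two network sums, one transport problem per node and the construction of $\cH$. The complexity bounds now follow from Lemma~\ref{lem:steps} and the cost of a network sum.
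\end{proof}

\subsection{Discussion of the convergence results}

Table~\ref{tab} compares Theorem~\ref{th:main} with earlier bounds, applied with the additive accuracy $\eps F^*$. All of them grow at least linearly with the ratio $\rho=\max C/F^*$. In the image example from the introduction, $\rho=\Omega(n)$. There the bound on the number of iterations drops from $n^{3/2}/\eps$ for decentralized Mirror-Prox to $1/\eps$, up to logarithms.

\begin{table}[ht]
\centering
\caption{Computing a $(1+\eps)$-approximate barycenter for fixed $p$. Logarithmic factors and the dependence on the network are omitted.}\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm&Iterations&Operations per measure and iteration\\
\midrule
IBP \cite{benamou,kroshnin}&$\rho^2/\eps^2$&$n^2$\\
Accelerated IBP \cite{guminov}&$\rho\sqrt n/\eps$&$n^2$\\
Decentralized Mirror-Prox \cite{rogozin}&$\rho\sqrt n/\eps$&$n^2$\\
Dual extrapolation, centralized \cite{dvinskikh}&$\rho/\eps$&$n^2$\\
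\midrule
Algorithm~\ref{alg}&$1/\eps$&$n^{2+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The theorem also gives two additive guarantees. The first is the bound for similar measures. The second needs no metric and removes the factor $\sqrt n$ from the bound of \cite{rogozin} in the setting of that paper.

\begin{corollary}\label{cor}
An additive error $\eps'>0$ can be achieved, with messages of $\widetilde O(n)$ numbers,
\begin{enumerate}
\item in $\widetilde O\big(\sqrt\chi\,(1+\beta/\eps')\big)$ rounds, if Assumption~\ref{as:data} holds with all $T_i\subseteq S$ and $\beta=\frac1{m^2}\sum_{i,j}\cW(y_i,y_j)$;
\item in $\widetilde O\big(\sqrt\chi\,(1+\bar C/\eps')\big)$ rounds, if the costs between $S$ and $T_i$ are arbitrary integers in $[0,\bar C]$, for a known integer $\bar C\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $x^0=\frac1m\sum_jy_j$, so $F^*\le B\le\beta$ by convexity. Take $\eps=\min\{1,\eps'/B\}$.

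In the second case, regard $S$ and $T_i$ as disjoint. Put $d(b,t)=\bar C+c(b,t)$ for $b\in S$ and $t\in T_i$, and $d=\bar C$ on all other pairs of distinct points. All nonzero distances lie in $[\bar C,2\bar C]$, so $d$ is a metric. With $p=1$, the objective increases by the constant $\bar C$, and its minimum is at most $2\bar C$. Take $\eps=\min\{1,\eps'/(2\bar C)\}$.
\end{proof}

\section{Lower bounds for distributed barycenter problems}\label{sec:lower}

Lower bounds in decentralized optimization are usually proved for methods whose iterates stay in the span of the observed gradients \cite{scaman,rogozin}. Multiplicative updates on the simplex leave this span, so we use a symmetry condition instead. It places no limit on local computation or on the length of messages.

Suppose that all distances within $S$ are equal. The \emph{data} of node $i$ is the multiset of pairs $(y_i(t),c(\cdot,t))\in\R\times\R^S$, $t\in T_i$. A permutation of $S$ acts on vectors in $\R^S$, and hence on the data.

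\begin{assumption}[Label-free procedure]\label{as:free}
The procedure is deterministic and runs in synchronous rounds. A message is a finite tuple of vectors from $\R^S$. Each message sent by a node, and its output, is a function of its data and of the messages it has received. These functions may depend on the network, the node and the round. They commute with every permutation of $S$ that fixes the first point of $S$.
\end{assumption}

IBP and the decentralized Mirror-Prox method of \cite{rogozin} are of this form.

\begin{theorem}\label{th:lower}
Let $\Gamma>1$, $0<\eps\le(\Gamma-1)/60$ and $m=3r$ for an integer $r\ge1$. Let $W$ be the Laplacian of the path on $m$ nodes. There is an instance of \eqref{eq:wb} with $n\le(\Gamma-1)/(3\eps)$, with $c(b,t)\in\{1,\Gamma\}$ for $b\in S$ and $t\in T_i$, and with $F^*=1$, on which any procedure satisfying Assumption~\ref{as:free} needs at least
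\[
\frac{(\Gamma-1)\sqrt\chi}{24\,\eps}
\]
rounds before some node can output a $(1+\eps)$-approximate barycenter. For $\Gamma=3^p$, the cost is the $p$-th power of a metric.
\end{theorem}

As in \cite{arjevani,scaman}, the links of a chain are divided between the two ends of the path. The proof is in Appendix~\ref{app:lower}. The choice $\Gamma=3^p$ gives $\Omega(3^p\sqrt\chi/\eps)$ rounds for metric costs. For general $\Gamma$ we have $\rho=\Gamma$, so in this class the factor $\rho$ in Table~\ref{tab} cannot be removed without the triangle inequality.

\begin{remark}
When all distances within $S$ are equal, the construction of Lemma~\ref{lem:hubs} singles out only the first point of $S$. Suppose that ties in the definition of $\hat y_i$ are split evenly and that the steps are solved exactly, with the numbers $\theta_{ij},s_{ij}$ forwarded to all nodes before a global step. The solutions are unique because $h^k$ is strictly convex, so this version of Algorithm~\ref{alg} is label-free. It takes $\widetilde O(D/\eps)$ rounds, and $D=O(\sqrt\chi)$ on a path. Thus for fixed $p$ the bound is tight within the class, up to logarithms. The implementation in Lemma~\ref{lem:steps} does use labels to break ties. Theorem~\ref{th:lower} says nothing about unrestricted protocols, for example those that encode and forward cost matrices.
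\end{remark}

\section{Conclusion}

We showed that for metric costs the communication complexity of the barycenter problem is governed by the optimal value instead of the largest cost. The reformulation describes the barycenter by a sparse flow from a rough initial guess and lets each node weight the consensus constraints by its own transport costs. A splitting method with an entropic potential then gives relative error $\eps$ in $\widetilde O(\sqrt\chi/\eps)$ rounds, which is optimal up to logarithms among label-free procedures. The result is theoretical: the bound on local work relies on almost-linear time flow algorithms, and we report no experiments.

\appendix

\section{Supplementary for Section~\ref{sec:problem}}\label{app:problem}

\textbf{Network sums.} We use Chebyshev acceleration as in \cite{scaman}. For each $k\ge1$ there is a polynomial $P_k$ of degree at most $k$ with $P_k(0)=1$ such that
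\[
|P_k|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^k\le2e^{-k/\sqrt\chi}\quad\text{on }[\lambda_{\min}^+(W),\lambda_{\max}(W)].
\]
For $a\in\mathbb Z^m$, the vector $mP_k(W)a$ is computed in $k$ rounds. Each of its entries differs from $\sum_ia_i$ by at most $2m\|a\|_2e^{-k/\sqrt\chi}$. If $|a_i|\le2^{O(\Lambda)}$, this is less than $1/2$ for some $k=O(\sqrt\chi\,\Lambda)$, and rounding gives the exact sum at every node. Vectors are summed coordinatewise in parallel.

\begin{proof}[Proof of Lemma~\ref{lem:hubs}]
Put all pairs $(a,a)$ in $\cH$; this handles $a=b$. For each radius $r=2^j$ with $0\le j\le\lceil\log_2U\rceil$, declare all points unserved, and make passes until all are served.

A pass starts with the set $Q$ of unserved points. While $Q\ne\varnothing$, let $h$ be its first point and put $Q_k=\{a\in Q:d(a,h)\le2kr\}$. Take the least $k\ge0$ with $|Q_{k+1}|\le2|Q_k|$. Then $2^k\le|Q_k|$, so $k\le\log_2n$. Declare the points of $Q_k$ served, add $(b,h)$ to $\cH$ for every $b\in S$ within distance $r$ of $Q_k$, and delete $Q_{k+1}$ from $Q$.

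The sets served in one pass are more than $2r$ apart, so a pass adds at most one pair for each $b$. A pass serves at least half of the unserved points, so there are at most $\log_2n+1$ passes per radius. This gives $|\cH|=O(n\Lambda^2)$. Each pass takes $n^2\Lambda^{O(1)}$ operations.

For $a\ne b$ we have $1\le d(a,b)\le U$, so some radius satisfies $d(a,b)\le r<2d(a,b)$. Let $h$ be the point used when $a$ was served at this radius. Then $(a,h),(b,h)\in\cH$, and both $a$ and $b$ are within $(2\log_2n+1)r\le\kappa\,d(a,b)$ of $h$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:alg}}\label{app:steps}

We use the following result \cite[Theorem~1.1]{brand}. In a network with $q$ arcs, with integer demands and capacities bounded by $I$ and integer costs bounded by $G$ in absolute value, an exact minimum-cost flow can be computed deterministically in time $q^{1+o(1)}\log I\log G$. The flow may be taken integral.

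\begin{lemma}\label{lem:convexflow}
Consider a feasible acyclic network with $q$ arcs and integer supplies and demands, with total supply $I$. For each arc $e$, let $\gamma_e(1)\le\dots\le\gamma_e(I)$ be integers in $[-G,G]$. Let $H_e$ be the continuous function on $[0,I]$ with $H_e(0)=0$ and slope $\gamma_e(r)$ on $(r-1,r)$.

An integral flow minimizing $H(\varphi)=\sum_eH_e(\varphi_e)$ over all real flows can be found in $O(\log(qIG))$ phases. A phase reads $O(\log I)$ entries of each $\gamma_e$, at positions determined by the current flow. It then solves one linear minimum-cost flow problem with $O(q\log I)$ arcs, capacities at most $I$ and integer costs in $[-G,G]$.
\end{lemma}

\begin{proof}
Start from any integral flow, and let $\varphi$ be the current one. For an integer $k\ge1$, let $\bar k$ be the least power of two that is at least $k$. Define $\widetilde H_e$ by $\widetilde H_e(\varphi_e)=H_e(\varphi_e)$ and the following slopes:
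\begin{itemize}
\item $\gamma_e(\min\{\varphi_e+\bar k,I\})$ on the $k$-th unit interval to the right of $\varphi_e$;
\item $\gamma_e(\max\{\varphi_e+1-\bar k,1\})$ on the $k$-th unit interval to the left of $\varphi_e$.
\end{itemize}
Then $\widetilde H_e$ is convex, has $O(\log I)$ pieces, and satisfies $\widetilde H_e\ge H_e$. After replacing each arc by one parallel arc per piece, minimizing $\widetilde H=\sum_e\widetilde H_e$ is a linear minimum-cost flow problem. The phase returns an integral solution $\varphi^+$.

If $t>0$ and $k=\lceil t\rceil$, then $\bar k\le\lceil2t\rceil$. Hence, for almost every $t>0$ for which the right sides are defined,
\[
\widetilde H_e'(\varphi_e+t)\le H_e'(\varphi_e+2t),\qquad\widetilde H_e'(\varphi_e-t)\ge H_e'(\varphi_e-2t).
\]
Integrating gives $\widetilde H_e\big(\frac{\varphi_e+\psi}2\big)\le\frac12\big(H_e(\varphi_e)+H_e(\psi)\big)$ for all $\psi\in[0,I]$. If $\varphi^*$ minimizes $H$, then
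\[
H(\varphi^+)\le\widetilde H(\varphi^+)\le\widetilde H\Big(\frac{\varphi+\varphi^*}2\Big)\le\frac{H(\varphi)+H(\varphi^*)}2 .
\]
So each phase at least halves the gap $H(\varphi)-H(\varphi^*)$. By integrality of minimum-cost flows, the gap is an integer. It is initially at most $2qIG$, so it vanishes after $O(\log(qIG))$ phases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
\emph{Discretization.} Let $I$ be the least multiple of $mU$ with
\[
I\ge\frac{6M\nw{\one}}{\eta\delta}=\frac{24\cdot15^p}{\eps\delta^2},
\]
and let $A=\lceil2I/B\rceil$. Both numbers are $2^{O(\Lambda)}$. The entries of $x^0$ and $y_i$ are multiples of $1/I$, and we keep all iterates on the same grid. Then $s^k$ is stored exactly and $\theta^k$ is given by the closed formula \eqref{eq:theta}, so rounding errors do not accumulate.

Fix a step $k$. For $r=1,\dots,I$, let $\gamma_{ij}(r)$ be an integer within distance $1$ of $AMw_jg_{ij}^k(r/I)$, computed on demand by a fixed rule in $\Lambda^{O(1)}$ operations. By Lemma~\ref{lem:scalar}, the exact values increase by at least $AB/I\ge2$ from one $r$ to the next. So $\gamma_{ij}$ is nondecreasing, and its entries are $2^{O(\Lambda)}$ in absolute value.

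Let $\hat h_{ij}$ be a convex function on $[0,1]$ with slope $\gamma_{ij}(r)/A$ on $(\frac{r-1}I,\frac rI)$. At any grid point $\xi$, its one-sided derivatives differ from $Mw_jg_{ij}^k(\xi)$ by at most
\[
\frac1A+\frac{5Mw_j}{\delta I}\le\frac{6Mw_j}{\delta I}.
\]
These errors sum over $j$ to at most $\eta$, and all coordinates lie in $[0,1]$. By the first-order optimality conditions, a grid point that minimizes $f_i(u)+\sum_j\hat h_{ij}(u_j)$ therefore satisfies \eqref{eq:local}. Likewise, a grid point that minimizes $\sum_{i,j}\hat h_{ij}(v_{ij})$ over $\cV$ satisfies \eqref{eq:global}. It remains to find these exact minimizers. We measure flows in units of $1/I$ and multiply all slopes by $A$.

\emph{Local step.} The plans of node $i$ are the path decompositions of flows in the layered network
\[
a\ \longrightarrow\ (h,\ell)\ \longrightarrow\ (b,\ell)\ \longrightarrow\ t,
\]
with supplies $x^0$ and demands $y_i$. The arcs of the first two layers are indexed by $j\in J$ and receive the slopes $\gamma_{ij}$. An arc $(b,\ell)\to t$ is present if $c(b,t)\le w_\ell$ and receives the constant slope $Ac(b,t)$. The network is feasible, since all arcs are present at level $L$. It has $n^2\Lambda^{O(1)}$ arcs. Lemma~\ref{lem:convexflow} and the flow algorithm of \cite{brand} give part 1.

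\emph{Global step.} Minimizing first over the division of each $\varphi_e$ among the levels, we get the problem
\[
\min_{\varphi\in\cP}\sum_{e\in\cA}\sum_{i=1}^mH_{ie}(\varphi_e),\qquad
H_{ie}(\psi)=\min\Big\{\sum_\ell\hat h_{i,(e,\ell)}(v_\ell):\ v_\ell\ge0,\ \sum_\ell v_\ell=\psi\Big\}.
\]
The inner minimum is attained by using the grid cells in order of increasing slope. Thus the slope of $H_{ie}$ on the $r$-th cell is the $r$-th smallest entry, counted with multiplicity, of the sequences $\gamma_{i,(e,\ell)}$ over all admissible $\ell$. Node $i$ finds this entry, and a minimizing division on the grid, by nested binary search in $\Lambda^{O(1)}$ operations.

After joining the destinations to a sink by arcs of zero cost, $\cP$ is the set of flows in an acyclic network with $O(n\Lambda^2)$ arcs. All nodes run the procedure of Lemma~\ref{lem:convexflow} on this network, from the same initial flow and with the same deterministic solver. The slopes needed in a phase are sums over $i$ of the local slopes at common positions. They are obtained by one network sum with $O(n\Lambda^3)$ entries. The sum is exact, so all nodes hold the same flow after each phase. After $O(\Lambda)$ phases they hold an optimal flow $\varphi^k$, and each node divides it among the levels to get $\xi_i^k$. This proves part 2.
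\end{proof}

\section{Proof of lower bounds from Theorem~\ref{th:lower}}\label{app:lower}

Let $Z=(\Gamma-1)/(6\eps)\ge10$, and let $K$ be the largest odd integer with $K+1<Z$. Then $K-2\ge Z-5\ge Z/2$. Put $\mu=1/(K+1)$ and $S=\{a_k^+,a_k^-:0\le k\le K\}$, with first point $a_0^+$. Thus $n<2Z$.

A point $t\in T_i$ is described by a set $E(t)\subseteq S$: the cost $c(b,t)$ is $1$ for $b\in E(t)$ and $\Gamma$ otherwise. \emph{Link $k$} consists of two points of mass $\mu$ each, with the sets $\{a_k^+,a_{k+1}^-\}$ and $\{a_k^-,a_{k+1}^+\}$. Divide the path into three groups of $r$ consecutive nodes.
\begin{itemize}
\item A left node holds the links $0,2,\dots,K-1$.
\item A middle node holds one point of mass $1$ with the set $S$.
\item A right node holds the links $1,3,\dots,K-2$, and two more points of mass $\mu$ with the sets $\{a_0^+\}$ and $\{a_K^+,a_K^-\}$.
\end{itemize}
All costs are at least $1$, and the measure with mass $\mu$ on every $a_k^+$ has $F=1$. So $F^*=1$. If $\Gamma=3^p$, the distances between $S$ and $T_i$ are $1$ or $3$, and giving all other pairs of distinct points distance $2$ defines a metric.

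\begin{lemma}\label{lem:gap}
If $x\in\Delta(S)$ and $x(a_K^+)=x(a_K^-)$, then $F(x)>1+\eps$.
\end{lemma}

\begin{proof}
At each node the sets $E(t)$ are disjoint. Every coupling of $x$ and $y_i$ therefore moves, at cost $\Gamma$, a mass of at least
\[
\sum_t\big(y_i(t)-x(E(t))\big)_+=\frac12\Big[\sum_t\big|y_i(t)-x(E(t))\big|+x\Big(S\setminus\bigcup_tE(t)\Big)\Big].
\]
Let $\Delta_k=x(a_k^+)-x(a_k^-)$. Link $k$ contributes at least $\Delta_k-\Delta_{k+1}$ to the bracket. At a right node, the set $\{a_0^+\}$ and the uncovered point $a_0^-$ contribute at least $\mu-\Delta_0$. So the brackets of a left node and a right node sum to at least $\mu-\Delta_K=\mu$. Each group contains a third of the nodes, whence $F(x)\ge1+(\Gamma-1)\mu/6>1+\eps$.
\end{proof}

Let $\omega_j$ be the transposition of $a_j^+$ and $a_j^-$. For $k\ge1$, call a message or an output \emph{$k$-symmetric} if its vectors are fixed by $\omega_j$ for all $k\le j\le K$. Say that a node \emph{preserves $k$} if everything it produces is $k$-symmetric as long as everything it has received is $k$-symmetric.

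\begin{lemma}\label{lem:sym}
All messages sent in the first $qr$ rounds are $(q+1)$-symmetric. Every output produced by the end of these rounds is $(q+2)$-symmetric.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:free}, if a permutation fixes $a_0^+$, the data of a node and the messages it has received, then it fixes what the node produces. A vector fixed by $\omega_j\omega_{j+1}$ is fixed by both factors.

The data of a left node is fixed by $\omega_j\omega_{j+1}$ for even $j$. The data of a right node is fixed by $\omega_j\omega_{j+1}$ for odd $j<K$, and by $\omega_K$. The data of a middle node is fixed by every $\omega_j$. Hence left nodes preserve even $k$, right nodes preserve odd $k$, and middle nodes preserve every $k$. In particular, every node preserves $k$ or $k+1$, so the second claim follows from the first.

The first claim is empty for $q=0$. Assume it for $q$ and put $k=q+1$. One of the two outer groups preserves $k+1$; call it active. All other nodes preserve $k$. By induction on $t\ge1$, a message sent in round $qr+t$ by a node at distance at least $t$ from the active group is $k$-symmetric. The other outer group is at distance $r+1$, so it sends only $k$-symmetric messages through round $(q+1)r$. The active and the middle nodes preserve $k+1$. So all messages through round $(q+1)r$ are $(k+1)$-symmetric.
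\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Lemma~\ref{lem:sym}, every output produced within $(K-2)r$ rounds is fixed by $\omega_K$. By Lemma~\ref{lem:gap}, it is not $(1+\eps)$-approximate. For the path Laplacian, $\sqrt\chi=\cot\frac{\pi}{2m}\le\frac{2m}\pi\le2r$. Therefore
\[
(K-2)r\ge\frac Z2\cdot\frac{\sqrt\chi}2=\frac{(\Gamma-1)\sqrt\chi}{24\,\eps}.\qedhere
\]
\end{proof}

\section{Future work}

The factor $(10\kappa)^p$ in Theorem~\ref{th:main} comes mainly from the stretch of the hubs, while the lower bound has only $3^p$. We do not know whether $2^{O(p)}\Lambda^{O(1)}\sqrt\chi/\eps$ rounds suffice with messages of nearly linear size. A second question is whether the rate $1/\eps$ is necessary for unrestricted protocols with such messages when the supports are private. Finally, replacing the local flow computations by matrix-vector products would bring the method closer to practice.

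\end{document}
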